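\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf On the maxima of reversible processes subject to missing observations: asymptotic optimality of regular sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} When extremes cluster, the law of the maximum of an incomplete sample depends on which observations are missing, and not only on how many. We ask which pattern loses least. For every right-continuous process that is a function of a stationary reversible Markov process with a spectral gap, equally spaced observations make the observed maximum stochastically largest, up to an explicit error that is uniform in the levels and the marginal law. The comparison holds jointly with the complete maximum. In discrete time it holds for chains with nonnegative spectrum when the observed proportion is $1/k$ or $1-1/k$. We deduce asymptotic optimality for continuous Gaussian processes with completely monotone covariance under Berman's condition, and, among product patterns, for a class of Gaussian, $\chi$ and order statistics fields. For $0<\alpha\le1$, the arithmetic progression has the largest Pickands constant among all sets of its density, and it is the only maximizer up to asymptotically negligible changes of the gaps.

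{\bf Key Words:} extreme value theory; missing observations; sampling design; reversible Markov processes; extremal index; Pickands constants

{\bf AMS Classification:} Primary 60G70; secondary 60J25, 60G15, 60G60
\end{quote}

\section{Introduction}

Let $\{X_n,n\ge1\}$ be a stationary sequence with maximum $M_n=\max_{k\le n}X_k$, and let the levels $u_n(x)$ satisfy $nP(X_1>u_n(x))\to-\log G(x)$. Under the mixing condition $D(u_n)$ and the anti-clustering condition $D'(u_n)$, one has $P(M_n\le u_n(x))\to G(x)$; see \cite{LLR}. Suppose that only part of the sample is observed, independently of the values, and that the observed proportion tends in probability to $\lambda$. Let $\widetilde M_n$ be the observed maximum. Under two-level versions of the same conditions,
\begin{equation}\label{K}
\lim_{n\to\infty}P\big(\widetilde M_n\le u_n(x),\,M_n\le u_n(y)\big)=E\big[G^{\lambda}(x)G^{1-\lambda}(y)\big],\qquad x<y .
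\end{equation}
This is due to Mladenovi\'c and Piterbarg \cite{MP} for constant $\lambda$ and to Krajka \cite{Kr} for random $\lambda$. Zheng and Tan \cite{ZT}, whose paper is our starting point, studied (\ref{K}) for nonstationary random fields, with applications to Gaussian, $\chi$ and order statistics fields.

In (\ref{K}) all patterns with the same $\lambda$ are equivalent. This is an effect of $D'(u_n)$. When exceedances cluster, two nearby observations may detect the same cluster, and the pattern matters. Limit laws for given patterns were found in \cite{RT,HH,GMS}, for regularly varying fields on general index sets in \cite{PW}, and for Gaussian processes on regular grids in \cite{P04}. Sequential design criteria for spatial extremes were proposed in \cite{FW}. The question we address is the following: \emph{among all patterns with a given number of observations, which one gives the stochastically largest observed maximum?}

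For the sample mean, the corresponding question has a classical answer: systematic sampling is optimal when the covariance is convex \cite{Co,Ha59}. Regular configurations are also known to minimize convex pair energies on the line and averages of multimodular functions; see \cite{CK,Ha85}. The distribution function of a maximum is not a sum over pairs. Slepian's inequality does not apply either, since moving a point lengthens some distances and shortens others. Reflection positivity \cite{FILS} bounds the distribution function for an irregular pattern from above, whereas optimality needs a bound from below. We know of no earlier general optimality theorem for maxima.

In this paper we prove such a theorem for functions of reversible Markov processes, with no anti-clustering condition and no assumption on the marginal law. The main step is that the Donsker--Varadhan rate function of a sampled reversible process is concave in the sampling interval (Lemma 4.1). A second, quadratic inequality (Lemma 4.2) measures the loss caused by unequal gaps.

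Throughout, the time set $\T$ is $\Z$ or $\R$. Processes take values in $\R^N$, and inequalities between vectors are coordinatewise. Thus $X_t$ may be a whole row of a random field, which need not be stationary along the row. We write $|A|$ for the cardinality of $A$.

\textbf{Definition 1.1.} Let $\gamma\ge0$. The process $\{X_t,t\in\T\}$ satisfies condition $\mathbf R(\gamma)$ if it has the finite-dimensional distributions of $\{\pi(\xi_t)\}$, where $\pi$ is measurable and $\xi$ is a stationary Markov process on some measurable space, with marginal law $m$, whose transition operators $\sP_t$ are self-adjoint on $L^2(m)$ and satisfy
\begin{equation}\label{R}
0\le\ip{f}{\sP_tf}\le e^{-\gamma t}\|f\|^2\qquad\text{whenever }\textstyle\int f\,dm=0 .
\end{equation}
If $\T=\R$, the semigroup is also assumed to be strongly continuous.

Self-adjointness means that $\xi$ is reversible. The lower bound in (\ref{R}) is automatic for $\T=\R$, and the upper bound is automatic for $\gamma=0$. The process $X$ itself need not be Markov.

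The next condition describes the clusters at high levels. It is used only for Theorem 2.3 and its application, Theorem 3.2.

\textbf{Definition 1.2.} Stationary processes $\{X^{(l)}_t,t\in\R\}$ and levels $v_l$ satisfy condition $\mathbf H$ if the numbers $p_l=P(X_0^{(l)}\not\le v_l)$ are positive and tend to $0$, the limit
\[
\cH(A)=\lim_{l\to\infty}p_l^{-1}P\big(X^{(l)}_t\not\le v_l\text{ for some }t\in A\big)
\]
exists for every finite $A\subset\R$, and $\cH(\{0,t\})$ tends to $1$ as $t\to0$ and to $2$ as $t\to\infty$.

Under $\mathbf H$, put $h_j=\cH(\{0,\delta,\dots,j\delta\})$. By stationarity,
\[
h_{j+1}-h_j=\lim_{l\to\infty}P\big(X^{(l)}_{i\delta}\le v_l,\ 1\le i\le j+1\ \big|\ X_0^{(l)}\not\le v_l\big).
\]
These numbers decrease to a limit $\theta(\delta)\in[0,1]$, which is O'Brien's expression \cite{OB} for the extremal index of the sample with spacing $\delta$.

\section{Main results}

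Let $I_T=(0,T)\cap\T$. For levels $v\le u$ in $(-\infty,\infty]^N$ and a finite set $A\subseteq I_T$ of observed times, define
\[
F_T(A)=P\big(X_t\le v\text{ for all }t\in A,\ \ X_t\le u\text{ for all }t\in I_T\big).
\]
This is the joint distribution function of the observed and complete maxima, as in (\ref{K}). A better pattern has a smaller value of $F_T$. When $\T=\R$ we assume in Theorems 2.1 and 2.2 and Corollary 2.1 that $X$ has right-continuous paths.

\textbf{Theorem 2.1.} {\sl Let $X$ satisfy $\mathbf R(\gamma)$ with $\gamma>0$. Let $T=n\delta$ with $n\ge2$ and $0<\delta\in\T$, and let $L=\{\delta,2\delta,\dots,(n-1)\delta\}$. Then for all $v\le u$ and all $A\subseteq I_T$ with $|A|=|L|$,
\begin{equation}\label{main}
F_T(A)\ \ge\ F_T(L)-\frac4n-\frac2{\gamma T}.
\end{equation}
If $\T=\Z$, the same holds with the roles of observed and missing times exchanged:
\begin{equation}\label{main2}
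F_T(I_T\setminus A)\ \ge\ F_T(I_T\setminus L)-\frac4n-\frac2{\gamma T}.
\end{equation}}

For random patterns, as in (\ref{K}), we obtain the following.

\textbf{Corollary 2.1.} {\sl Let $X$ satisfy $\mathbf R(\gamma)$ with $\gamma>0$, and let $\{A_T\}$ be a family of random finite sets $A_T\subseteq I_T$, independent of $X$. Assume one of the following.

(a) $\T=\R$ and $|A_T|\to\infty$ in probability. Let $A_T^*$ consist of the multiples of $T/(|A_T|+1)$ in $I_T$.

(b) $\T=\Z$ and $|A_T|/T\to\lambda$ in probability, where the random variable $\lambda$ takes values in $\{1/k,\,1-1/k:k\ge2\}$. Let $A_T^*=I_T\cap k\Z$ if $\lambda=1/k$, and $A_T^*=I_T\setminus k\Z$ if $\lambda=1-1/k>1/2$.

Then
\[
\liminf_{T\to\infty}\ \inf_{v\le u}\ \big(E[F_T(A_T)]-E[F_T(A_T^*)]\big)\ \ge\ 0 .
\]}

\textbf{Remark 2.1.} Some error term is needed in (\ref{main}) because of edge effects. For an Ornstein--Uhlenbeck process with $u=\infty$, two points near the ends of $(0,T)$ do better than $T/3$ and $2T/3$. In continuous time every density is covered. On $\Z$ we do not determine the best pattern for proportions other than those in (b).

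Without a spectral gap there is still an exact inequality, valid at every level.

\textbf{Theorem 2.2.} {\sl Let $X$ satisfy $\mathbf R(0)$, let $0<\delta\in\T$, and put $q_j=P(X_{i\delta}\le v,\,0\le i\le j)$. Assume $q_0>0$. For all times $0=t_0<t_1<\dots<t_n=n\delta$ in $\T$ and every $j\ge0$,
\begin{equation}\label{exact}
P(X_{t_i}\le v,\ 0\le i\le n)\ \ge\ q_{2j}\Big(\frac{q_{2j+1}}{q_{2j}}\Big)^{n}.
\end{equation}
Consequently, with the infimum taken over all such times,
\[
\lim_{n\to\infty}\ \inf\ P(X_{t_i}\le v,\ 0\le i\le n)^{1/n}=\lim_{n\to\infty}q_n^{1/n}.
\]}

The next result shows that at high levels the optimal pattern is essentially unique. Put $\kappa(x)=\min\{|x|,x^2\}$.

\textbf{Theorem 2.3.} {\sl Let each $X^{(l)}$ satisfy $\mathbf R(0)$ with $\T=\R$, let $\mathbf H$ hold, and assume that $\theta$ is not identically zero. Then $\theta$ is positive and strictly concave on $(0,\infty)$. For every $\delta>0$ there is $c>0$ with the following property. If $t_0<t_1<\cdots$ satisfy $t_n/n\to\delta$, and $g_i=t_i-t_{i-1}$, then
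\begin{equation}\label{sand}
1+\sum_{i=1}^n\theta(g_i)\ \le\ \cH(\{t_0,\dots,t_n\})\ \le\ n\theta(\delta)-c\sum_{i=1}^n\kappa(g_i-\delta)+o(n).
\end{equation}
In particular, $n^{-1}\cH(\{t_0,\dots,t_n\})\to\theta(\delta)$ if and only if $n^{-1}\sum_{i\le n}|g_i-\delta|\to0$.}

We close the section with two examples on the scope of $\mathbf R(\gamma)$.

\textbf{Example 2.1.} Condition $\mathbf R(0)$ holds for reversible diffusions, birth and death processes and lazy reversible chains in equilibrium. It holds with some $\gamma>0$ when they have a spectral gap. Condition $\mathbf R(\gamma)$ is preserved by forming vectors of independent processes and by applying measurable maps.

\textbf{Example 2.2.} The lower bound in (\ref{R}) cannot be dropped. Let $X_i=-X_{i-1}$ with probability $1/2$, and otherwise let $X_i$ be a new standard normal variable. This chain is reversible, with spectrum $\{1,\frac12,-\frac12\}$. Take $u=\infty$ and $p=P(X_0>v)\sim\tau/T$. Given the renewal times, the probability of no observed exceedance is $\prod_r(1-k_rp)$, where $k_r\in\{0,1,2\}$ is the number of parities among the observed times in the $r$th run. By the law of large numbers, $\sum_rk_r\sim\frac T2(1-2^{-2})$ for the pattern $2\Z$, and $\sum_rk_r\sim\frac T2(1-2^{-4})$ for the pattern $4\Z+\{0,1\}$. The limits of $F_T$ are $e^{-3\tau/8}$ and $e^{-15\tau/32}$, so the regular pattern is strictly worse.

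\section{Applications}

Let $\{Y_t,t\in\R\}$ be a centered stationary Gaussian process with continuous paths and completely monotone covariance, that is,
\begin{equation}\label{CM}
r(t)=\int_{[0,\infty)}e^{-s|t|}\,\nu(ds)
\end{equation}
for a probability measure $\nu$. Examples are $e^{-|t|^\alpha}$ and $(1+|t|^\alpha)^{-\beta}$ with $0<\alpha\le1$ and $\beta>0$, and the Mat\'ern covariances with smoothness at most $1/2$. Such a process may have long memory, and then Theorem 2.1 does not apply directly. Berman's condition can replace the spectral gap.

\textbf{Theorem 3.1.} {\sl Assume (\ref{CM}) and $r(t)\log t\to0$. There are numbers $\epsilon_T\to0$, depending only on $r$, such that for $X=Y$ and all $n,L,A,v,u$ as in Theorem 2.1,
\[
F_T(A)\ge F_T(L)-4/n-\epsilon_T .
\]}

Let $B_\alpha$ be a fractional Brownian motion with $\operatorname{Var}B_\alpha(t)=|t|^\alpha$. Define
\[
\cH_\alpha(A)=E\sup_{t\in A}e^{\sqrt2B_\alpha(t)-|t|^\alpha},\qquad
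H_\alpha=\lim_{T\to\infty}\frac{\cH_\alpha([0,T])}T,\qquad
H_\alpha^\delta=\lim_{T\to\infty}\frac{\cH_\alpha([0,T]\cap\delta\Z)}T .
\]
The Pickands constants $H_\alpha$ and $H_\alpha^\delta$ are positive and finite; see \cite{P96,DY}. Put $a_T=\sqrt{2\log T}$ and $b_T=a_T+a_T^{-1}\log\big((2\pi)^{-1/2}H_\alpha a_T^{2/\alpha-1}\big)$.

\textbf{Corollary 3.1.} {\sl In addition to the assumptions of Theorem 3.1, let $1-r(t)\sim|t|^\alpha$ as $t\to0$, with $0<\alpha\le1$. Let $A_T\subset(0,T)$ be random finite sets, independent of $Y$, such that $|A_T|/(Ta_T^{2/\alpha})$ tends in probability to a random variable $\lambda\in(0,\infty)$. Then for all $x\in\R$,
\[
\liminf_{T\to\infty}P\Big(a_T\big(\max_{t\in A_T}Y_t-b_T\big)\le x\Big)\ \ge\ E\exp\Big(-\frac{H_\alpha^{1/\lambda}}{H_\alpha}e^{-x}\Big).
\]
For the equally spaced sets $A_T^*$ of Corollary 2.1(a), the probability converges to the right-hand side.}

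\textbf{Theorem 3.2.} {\sl Let $0<\alpha\le1$. If $t_0<t_1<\cdots$ and $t_n/n\to\delta\in(0,\infty)$, then
\[
\limsup_{n\to\infty}\frac{\cH_\alpha(\{t_0,\dots,t_n\})}{t_n}\le H_\alpha^\delta .
\]
The ratio converges to $H_\alpha^\delta$ if and only if $n^{-1}\sum_{i\le n}|t_i-t_{i-1}-\delta|\to0$. Moreover, $\delta\mapsto\delta H_\alpha^\delta$ is strictly concave and $\delta\mapsto H_\alpha^\delta$ is strictly decreasing.}

\textbf{Remark 3.1.} Monotonicity of $H_\alpha^\delta$ is evident only along nested grids. For $\alpha=1,2$ it can be studied through explicit formulas; see \cite{BJ}. We know of no earlier proof for $\alpha<1$. Our method does not cover $\alpha>1$, since (\ref{CM}) forces $\alpha\le1$.

Next we turn to random fields. Let $Y^{1},\dots,Y^{q}$ be independent centered Gaussian fields on $\T^d$, continuous if $\T=\R$, with covariance
\[
r(\mathbf t)=\int_{[\gamma,\infty)^d}\exp\Big(-\sum_{j=1}^ds_j|t_j|\Big)\nu(d\mathbf s),
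\]
where $\gamma>0$ and $\nu$ is a probability measure. Let $X_{\mathbf t}=\Gamma(Y^1_{\mathbf t},\dots,Y^q_{\mathbf t})$ with $\Gamma:\R^q\to\R$ continuous. The Euclidean norm gives a $\chi$ field, and the $k$th largest coordinate gives an order statistics field. For $\mathbf A\subseteq\mathbf I=I_{T_1}\times\dots\times I_{T_d}$ and scalar levels $v\le u$, let $F(\mathbf A)=P(\max_{\mathbf A}X\le v,\ \sup_{\mathbf I}X\le u)$.

\textbf{Theorem 3.3.} {\sl For $1\le j\le d$, let $T_j=n_j\delta_j$, $L_j$ and $A_j$ be as in Theorem 2.1. For the field $X$ just defined and all $v\le u$,
\[
F(A_1\times\dots\times A_d)\ \ge\ F(L_1\times\dots\times L_d)-\sum_{j=1}^d\Big(\frac4{n_j}+\frac2{\gamma T_j}\Big).
\]}

We make no claim about patterns that are not products.

\section{Auxiliary results and proofs}

We begin with three lemmas. The notation $1_C$ also denotes multiplication by the indicator of $C$, and $\|\cdot\|$ is the norm of $L^2(m)$.

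For equal $g_i$, part (i) of the first lemma is the inequality of Mulholland and Smith \cite{MS} and Blakley and Roy \cite{BR}. The quantity $-s_g$ in its proof is the rate function of Donsker and Varadhan \cite{DV} for the kernel $K_g$. Symmetric optimizers and the Cauchy--Schwarz inequality are used in a related way in \cite{Fe} to prove positivity of Sinkhorn divergences.

\textbf{Lemma 4.1.} {\sl Let $m$ be a strictly positive probability measure on a finite set. Let $K_1,K_2,\dots$ be operators on $L^2(m)$ with symmetric nonnegative kernels such that
\begin{equation}\label{CS}
\ip{\phi}{K_g\psi}^2\le\ip{\phi}{K_{g-1}\phi}\,\ip{\psi}{K_{g+1}\psi}\qquad(g\ge2,\ \ \phi,\psi\ge0).
\end{equation}
Let $g_1,\dots,g_n$ be positive integers whose mean is an integer $k$, and put $W=K_{g_1}\cdots K_{g_n}$.

(i) For every $f\ge0$ we have $\ip{f}{Wf}\,\|f\|^{2(n-1)}\ge\ip{f}{K_kf}^n$.

(ii) Let $\rho=\|K_k\|$. There is $f\ge0$ with $\|f\|=1$ and $K_kf=\rho f$ such that $\ip{1}{W1}\ge\rho^n/\|f^2\|^2$.}

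\textbf{Proof.} Adding the same constant $\eta>0$ to all the kernels preserves (\ref{CS}), by the Cauchy--Schwarz inequality in $\R^2$. Both conclusions survive the limit $\eta\to0$; in (ii) we pass to a convergent subsequence of eigenvectors. So we may assume that the kernels are strictly positive. In (i) we may also assume $f>0$. In (ii) let $f>0$ be the normalized Perron eigenvector of $K_k$.

Put $Z=\ip{f}{K_kf}$ and $w=f\,K_kf/Z$, and let $\mu$ be the probability measure $w\,dm$. For $\phi>0$ define
\[
\ell(\phi)=\int\log\big(\phi/\sqrt w\,\big)\,d\mu .
\]
Since $\ip\phi\psi=\int(\phi\psi/w)\,d\mu$, Jensen's inequality gives
\begin{equation}\label{J}
\log\ip\phi\psi\ge\ell(\phi)+\ell(\psi),\qquad\text{with equality if }\phi\psi=w .
\end{equation}
Define
\begin{equation}\label{s}
s_g=\inf_{\phi,\psi>0}\big\{\log\ip{\phi}{K_g\psi}-\ell(\phi)-\ell(\psi)\big\}.
\end{equation}
This is finite by (\ref{J}), because $K_g$ has a positive diagonal. The choice $\phi=w/K_g\psi$ shows that $\ell(K_g\psi)\ge\ell(\psi)+s_g$ for every $\psi>0$. Iterating this and using (\ref{J}), we get
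\begin{equation}\label{it}
\log\ip{\psi}{W\psi}\ge2\ell(\psi)+\sum_{i=1}^ns_{g_i}.
\end{equation}

We claim that $g\mapsto s_g$ is convex. We have
\[
\sqrt{\phi(x)\psi(x)}\sqrt{\phi(y)\psi(y)}\le\tfrac12\big(\phi(x)\psi(y)+\psi(x)\phi(y)\big).
\]
As the kernel is symmetric and nonnegative, it follows that $\ip{\sqrt{\phi\psi}}{K_g\sqrt{\phi\psi}}\le\ip{\phi}{K_g\psi}$. Also $2\ell(\sqrt{\phi\psi})=\ell(\phi)+\ell(\psi)$. Hence the infimum in (\ref{s}) is unchanged if we require $\phi=\psi$. On the other hand, (\ref{s}) and (\ref{CS}) give, for all $\phi,\psi>0$,
\[
2s_g\le\big\{\log\ip{\phi}{K_{g-1}\phi}-2\ell(\phi)\big\}+\big\{\log\ip{\psi}{K_{g+1}\psi}-2\ell(\psi)\big\}.
\]
Minimizing over $\phi$ and $\psi$ separately yields $2s_g\le s_{g-1}+s_{g+1}$. Therefore $\sum_is_{g_i}\ge ns_k$.

It remains to compute $s_k$. The probability measure $Z^{-1}f(x)K_k(x,y)f(y)\,m(dx)m(dy)$ has both marginals equal to $\mu$. Jensen's inequality for this measure gives
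\[
\log\big(\ip{\phi}{K_k\psi}/Z\big)\ge\int\log(\phi/f)\,d\mu+\int\log(\psi/f)\,d\mu ,
\]
with equality for $\phi=\psi=f$. Thus $s_k=\log Z-2\ell(f)$, and (\ref{it}) implies
\[
\log\ip{\psi}{W\psi}\ge2\ell(\psi)+n\log Z-2n\,\ell(f).
\]
For (i), take $\psi=f$ and use $2\ell(f)\le\log\|f\|^2$, which follows from (\ref{J}). In (ii) we have $Z=\rho$, $w=f^2$ and $\ell(f)=0$. Take $\psi=1$ and use $2\ell(1)=-\int\log f^2\,d\mu\ge-\log\int f^4\,dm$. \hfill$\Box$

For the second lemma let $\T=\R$ and let $\xi$ be as in Definition 1.1. Write $\s P_t$ in spectral form, $\sP_t=\int_{[0,\infty)}e^{-ts}\,\Pi(ds)$, and put $\omega_y(\cdot)=\|\Pi(\cdot)y\|^2$.

\textbf{Lemma 4.2.} {\sl For every measurable set $S$, every $y\in L^2(m)$ and all $t_0<\dots<t_n$ with gaps $g_i=t_i-t_{i-1}$,
\[
P(\xi_{t_i}\in S\text{ for some }i)\le2\|y\|^2+2(n+1)\|1_S(1-y)\|^2+\sum_{i=1}^n\Lambda_y(g_i),
\]
where $\Lambda_y(g)=2\int\tanh(gs/2)\,\omega_y(ds)$.}

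\textbf{Proof.} Put $x_0^-=0$, $x_i=1_S+1_{S^c}x_i^-$ and $x_{i+1}^-=\sP_{g_{i+1}}x_i$. By reversibility, $x_i(\xi_{t_i})$ is the conditional probability, given $\xi_{t_i}$, of a visit to $S$ at one of the times $t_0,\dots,t_i$. So the left-hand side equals $\int x_n\,dm$. Let
\[
\Psi(x)=\int x\,dm+\tfrac12\|x\|^2-2\ip yx .
\]
Then $\Psi(0)=0$ and $\Psi(x_n)\ge\int x_n\,dm-2\|y\|^2$. At an observation time, with $b=1-x_i^-$,
\[
\Psi(x_i)-\Psi(x_i^-)=\int_S\big(2b(1-y)-\tfrac12b^2\big)\,dm\le2\|1_S(1-y)\|^2 .
\]
Across a gap of length $g$, let $D=(1-\sP_g)(1+\sP_g)^{-1}$, which is positive semidefinite. Completing the square gives
\begin{align*}
\Psi(\sP_gx)-\Psi(x)&=-\tfrac12\ip{x}{(1-\sP_g^2)x}+2\ip{y}{(1-\sP_g)x}\\
&=2\ip{y}{Dy}-\tfrac12\big\|D^{1/2}(x+\sP_gx-2y)\big\|^2\le\Lambda_y(g).
\end{align*}
Summing these increments proves the lemma. \hfill$\Box$

The third lemma is standard.

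\textbf{Lemma 4.3.} {\sl Let $\mathsf S\ge\gamma\ge0$ be a self-adjoint operator on a separable real Hilbert space containing the vectors $a_1,\dots,a_N$. A centered Gaussian process in $\R^N$ with $E[Y_{t,i}Y_{t',j}]=\ip{a_i}{e^{-|t-t'|\mathsf S}a_j}$ satisfies $\mathbf R(\gamma)$.}

\textbf{Proof.} Let $\xi_t(a)$ be centered Gaussian with $E[\xi_t(a)\xi_{t'}(b)]=\ip{a}{e^{-|t-t'|\mathsf S}b}$, and identify $\xi_t$ with its values on an orthonormal basis. The process $\xi$ is Markov, because $\xi_{t+g}(a)-\xi_t(e^{-g\mathsf S}a)$ is orthogonal to the past up to time $t$. Its transition operator acts on the $k$th Wiener chaos as the $k$th symmetric tensor power of $e^{-t\mathsf S}$; see \cite[Chapter 4]{Ja}. This gives self-adjointness, strong continuity and (\ref{R}). Take $Y_{t,i}=\xi_t(a_i)$. \hfill$\Box$

In particular, (\ref{CM}) implies $\mathbf R(\gamma)$ if $\nu$ is carried by $[\gamma,\infty)$. To see this, let $\mathsf S$ be multiplication by $s$ on $L^2(\nu)$ and let $a_1=1$.

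\textbf{Proof of Theorem 2.1:} First let $\T=\Z$ and write $k=\delta$. We prove a slightly stronger statement, which is needed for the corollary. Let $n'\ge n$ and let $A\subseteq I_{n'k}$ have $n'-1$ points. Then
\begin{equation}\label{pad}
F_{n'k}(A)\ \ge\ F_{nk}(L)-\frac{n'-n+4}{n'}-\frac{2}{\gamma kn'},
\end{equation}
and the same bound holds for $F_{n'k}(I_{n'k}\setminus A)$ and $F_{nk}(I_{nk}\setminus L)$. The case $n'=n$ is the theorem.

\emph{Step 1: reduction to finitely many states.} Let $C=\{\pi\le v\}$ and $C'=\{\pi\le u\}$, so that $C\subseteq C'$, and write $\sP=\sP_1$. Each probability in (\ref{pad}) has the form $\ip{1}{D_0\sP D_1\cdots\sP D_r1}$ with every $D_i\in\{1_C,1_{C'}\}$. Let $\mathsf E$ be the conditional expectation given a finite partition for which $C$ and $C'$ are unions of cells. Then $\mathsf E\sP\mathsf E$ is the transition operator of a reversible chain on the cells of positive measure, and it satisfies (\ref{R}). Along the directed set of finite partitions, $\mathsf E\sP\mathsf E\to\sP$ strongly, so the probabilities converge. We may therefore assume that the state space is finite.

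\emph{Step 2: finitely many states.} The operator $Q=1_{C'}\sP1_{C'}$ is positive semidefinite. Define
\[
K_g=1_CQ^g1_C\ \ \text{if $A$ is the observed set},\qquad K_g=Q(1_CQ)^{g-1}\ \ \text{if $A$ is the missing set}.
\]
In both cases the kernel of $K_g$ is symmetric, nonnegative, and bounded by that of $\sP^g$. Moreover $K_g=U^*V^{g-1}U$ with $V$ positive semidefinite. In the first case take $U=Q^{1/2}1_C$ and $V=Q$. In the second take $U=Q^{1/2}$ and $V=Q^{1/2}1_CQ^{1/2}$. Hence $\ip{\phi}{K_g\psi}=\ip{V^{(g-2)/2}U\phi}{V^{g/2}U\psi}$, and (\ref{CS}) follows.

Let $g_1,\dots,g_{n'}$ be the gaps of $A\cup\{0,n'k\}$. Their mean is $k$. Denote the probabilities on the left and the right of (\ref{pad}), in either case, by $F$ and $F^*$, and let $\rho=\|K_k\|\le1$. Adding constraints at the times $0$ and $n'k$ to the first event, and dropping the constraints outside $[k,(n-1)k]$ from the second, we find
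\[
F\ge\ip{1}{K_{g_1}\cdots K_{g_{n'}}1},\qquad F^*\le\ip{1}{K_k^{n-2}1}\le\rho^{n-2}.
\]
Let $f$ be given by Lemma 4.1(ii), and put $w=f^2$ and $\beta=e^{-\gamma k}$. Then $\sP^kw\ge(\sP^kf)^2\ge(K_kf)^2=\rho^2w$. Since $\int w\,dm=1$, condition (\ref{R}) gives
\[
\rho^2\|w\|^2\le\ip{w}{\sP^kw}\le1+\beta(\|w\|^2-1).
\]
Thus $\|w\|^{-2}\ge1-(1-\rho^2)/(1-\beta)$, and Lemma 4.1(ii) yields
\[
F^*-F\le\big(\rho^{n-2}-\rho^{n'}\big)+\frac{\rho^{n'}-\rho^{n'+2}}{1-\beta}.
\]
Now use $\rho^a-\rho^b\le(b-a)/b$ for $0\le a<b$, together with $(1-\beta)^{-1}\le1+(\gamma k)^{-1}$. This proves (\ref{pad}).

\emph{Step 3: continuous time.} Let $\Delta=2^{-l}\delta$. The sequence $\{X_{i\Delta}\}$ satisfies $\mathbf R(\gamma\Delta)$. Obtain $A^{(l)}$ by rounding the points of $A$ up to $\Delta\Z$. For large $l$ this set has $n-1$ points in $(0,T)$. Let $\Omega_l$ be the event that $X\le v$ on $A^{(l)}$ and $X\le u$ on $\Delta\Z\cap(0,T)$. The corresponding event for $L$ has probability at least $F_T(L)$. By the discrete case,
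\[
P(\Omega_l)\ge F_T(L)-4/n-2/(\gamma T).
\]
If infinitely many $\Omega_l$ occur, right continuity gives $X\le v$ on $A$ and $X\le u$ on $(0,T)$. Hence $F_T(A)\ge\limsup_lP(\Omega_l)$. \hfill$\Box$

\textbf{Proof of Corollary 2.1:} Case (a) follows from (\ref{main}) by conditioning on $A_T$. In case (b), we condition on the patterns and pass to almost surely convergent subsequences. By bounded convergence it suffices to treat deterministic $A_T$.

Let $n=\lfloor T/k\rfloor$. If $\lambda=1/k$, choose $n'>n$ with $n'/n\to1$ and $n'-1\ge|A_T|$. Enlarge $A_T$ to a set $A\subseteq I_{n'k}$ with $n'-1$ points. Then $F_T(A_T)\ge F_{n'k}(A)$ and $F_T(A_T^*)\le F_{nk}(L)$, and (\ref{pad}) applies.

If $\lambda=1-1/k$, choose $n'>n$ with $n'/n\to1$ and $n'(k-1)\ge|A_T|$. Enlarge $A_T$ to a set $I_{n'k}\setminus A$ with $|A|=n'-1$, and use the second form of (\ref{pad}). In both cases the error tends to zero uniformly in the levels. \hfill$\Box$

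\textbf{Proof of Theorem 2.2:} Let $C=\{\pi\le v\}$ and $K_g=1_C\sP_g1_C$. Then $q_j=\ip{1_C}{K_\delta^j1_C}$ is a log-convex sequence, and $q_1\ge q_0^2>0$ by (\ref{R}). Hence all $q_j$ are positive, and $q_{j+1}/q_j$ increases to $\lim_jq_j^{1/j}$. So the last assertion follows from (\ref{exact}) by letting $n\to\infty$ and then $j\to\infty$.

To prove (\ref{exact}), we reduce to a finite chain in discrete time as in Steps 1 and 3 above. Step 2, with $u=\infty$, verifies (\ref{CS}) without using $\gamma>0$. Apply Lemma 4.1(i) to the gaps $t_i-t_{i-1}$ and to $f=K_\delta^j1_C$. We have $\|f\|^2=q_{2j}$ and $\ip{f}{K_\delta f}=q_{2j+1}$. Since $0\le f\le1$, the probability in (\ref{exact}) is $\ip{1}{W1}\ge\ip{f}{Wf}$. \hfill$\Box$

\textbf{Proof of Theorem 2.3:} We suppress the index $l$. Let $C=\{\pi\le v\}$, $S=C^c$ and $K_g=1_C\sP_g1_C$, so that $m(S)=p$.

\emph{Lower bound.} This is a reflection argument in the manner of \cite{FILS}. For a finite word $\mathbf a$ of gaps, let $\cH(\mathbf a)$ be the value of $\cH$ on a set with these consecutive gaps. Let $\bar{\mathbf a}$ be the reversed word, and put $\cN(\mathbf a)=\frac12\cH(\mathbf a\bar{\mathbf a})$. The empty word corresponds to a single point, so $\cN(\emptyset)=\frac12$.

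The probability of no exceedance for the word $(g_1,\dots,g_n)$ is $\ip{1_C}{K_{g_1}\cdots K_{g_n}1_C}$. By the Cauchy--Schwarz inequality, the square of this probability for $\mathbf a\bar{\mathbf b}$ is at most the product of those for $\mathbf a\bar{\mathbf a}$ and $\mathbf b\bar{\mathbf b}$. Taking logarithms, dividing by $p$ and letting $l\to\infty$, we obtain
\begin{equation}\label{RP}
\cH(\mathbf a\bar{\mathbf b})\ge\cN(\mathbf a)+\cN(\mathbf b).
\end{equation}
Applied to the words $\mathbf ag^{j+1}$ and $\mathbf ag^{j-1}$, this shows that $j\mapsto\cN(\mathbf ag^j)$ is concave. Adding one point changes $\cH$ by at most $1$, so $\cN(\mathbf ag^j)/j\to\theta(g)$. Therefore $\cN(\mathbf ag)\ge\cN(\mathbf a)+\theta(g)$. Induction, followed by (\ref{RP}) with $\mathbf b=\emptyset$, gives the lower bound in (\ref{sand}).

\emph{Upper bound.} Fix $j\ge0$, let $q_j$ be as in Theorem 2.2, and define
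\[
z=1-K_\delta^j1_C,\qquad\zeta=(1-\sP_\delta)z,\qquad y=\tfrac12(1+\sP_\delta)z .
\]
Then $0\le z\le1$, and $z=1$ on $S$. We also have
\begin{gather*}
\|y\|^2\le\|z\|^2\le(j+1)p,\qquad\|\zeta\|^2\le\ip z\zeta=q_{2j}-q_{2j+1}\le p,\\
\ip{\zeta}{1_S}=q_j-q_{j+1}\ge(\theta(\delta)-o(1))\,p\qquad(l\to\infty).
\end{gather*}
On $S$ we have $1-y=\zeta/2$. Furthermore,
\[
\Lambda_y(\delta)=\tfrac12\ip{z}{(1-\sP_\delta^2)z}=\ip z\zeta-\tfrac12\|\zeta\|^2 .
\]
Lemma 4.2 therefore gives
\begin{equation}\label{up}
P(\xi_{t_i}\in S\text{ for some }i\le n)\le(2j+3)p+n(q_{2j}-q_{2j+1})+\sum_{i=1}^n\big(\Lambda_y(g_i)-\Lambda_y(\delta)\big).
\end{equation}

The function $g\mapsto\tanh(gs/2)$ is concave on $[0,\infty)$. For $s$ in a compact set $J\subset(0,\infty)$, its second derivative is bounded away from zero on $[\delta/2,2\delta]$. Hence there is $c_0=c_0(J,\delta)>0$ such that
\begin{equation}\label{tan}
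\Lambda_y(g)-\Lambda_y(\delta)\le\Lambda_y'(\delta)(g-\delta)-c_0\,\omega_y(J)\,\kappa(g-\delta),\qquad g>0 .
\end{equation}
By concavity, $0\le\Lambda_y'(\delta)\le\Lambda_y(\delta)/\delta\le p/\delta$.

Suppose that $\theta(\delta)>0$. We bound $\omega_y(J)$ from below. The probability measures $p^{-1}\omega_{1_S}$ have Laplace transforms $p^{-1}\ip{1_S}{\sP_t1_S}$, which tend to $2-\cH(\{0,t\})$. By $\mathbf H$, these measures converge weakly to a probability measure on $(0,\infty)$. So there is a compact interval $J\subset(0,\infty)$, independent of $j$, with $\|\Pi(J^c)1_S\|\le\frac12\theta(\delta)\sqrt p$ for all large $l$. It follows that
\[
(\theta(\delta)-o(1))\,p\le\ip{\zeta}{1_S}\le\|\Pi(J)\zeta\|\sqrt p+\tfrac12\theta(\delta)p .
\]
Since $\|\Pi(J)y\|\ge\frac12\|\Pi(J)z\|\ge\frac12\|\Pi(J)\zeta\|$, we get $\liminf_l\omega_y(J)/p\ge\theta(\delta)^2/16$. If $\theta(\delta)=0$, this bound is trivial for any $J$.

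Insert (\ref{tan}) in (\ref{up}), divide by $p$ and let $l\to\infty$. With $c=c_0\theta(\delta)^2/16$, we obtain
\[
\cH(\{t_0,\dots,t_n\})\le2j+3+n(h_{2j+1}-h_{2j})+\frac{|t_n-t_0-n\delta|}{\delta}-c\sum_{i=1}^n\kappa(g_i-\delta).
\]
The choice $j=\lfloor\sqrt n\rfloor$ gives the upper bound in (\ref{sand}), with $c>0$ whenever $\theta(\delta)>0$.

\emph{Conclusion.} Apply (\ref{sand}) to a sequence whose gaps take two values $a\ne b$ with frequencies $s$ and $1-s$, where $0<s<1$. This gives $s\theta(a)+(1-s)\theta(b)\le\theta(sa+(1-s)b)$, with strict inequality if the right-hand side is positive. A nonnegative concave function on $(0,\infty)$ that is positive somewhere is positive everywhere. Thus $\theta$ is positive and strictly concave.

If $n^{-1}\cH(\{t_0,\dots,t_n\})\to\theta(\delta)$, then $n^{-1}\sum_i\kappa(g_i-\delta)\to0$. This implies $n^{-1}\sum_i|g_i-\delta|\to0$, because $|x|\le\kappa(x)+\sqrt{\kappa(x)}$. The converse follows from (\ref{sand}), since $\theta$ is bounded and continuous. \hfill$\Box$

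\textbf{Proof of Theorem 3.1:} As in Step 3 above, it suffices to prove the bound when $I_T$ is replaced by a finite regular grid containing $A$ and $L$, with $\epsilon_T$ independent of the mesh. Let $\gamma=T^{-1/2}$, and let $\widetilde Y$ be a centered Gaussian process with covariance $\tilde r(t)=r(t)e^{-\gamma|t|}$. By Lemma 4.3 it satisfies $\mathbf R(\gamma)$. Write $\widetilde F_T$ for its distribution function.

The function $r$ is convex on $[0,\infty)$ and decreases to $0$. So $1-r(t)\ge c_1\min\{t,1\}$ with $c_1=1-r(1)>0$. Also $r(t)-\tilde r(t)\le r(t)\min\{\gamma t,1\}$. Considering the ranges $t\le1$, $1<t\le T^{1/4}$ and $t>T^{1/4}$, we find
\[
0\le r-\tilde r\le\eta\,(1-r),\qquad\eta=c_1^{-1}\max\{T^{-1/4},r(T^{1/4})\}=o(1/\log T).
\]
For large $T$ it follows that $\tilde r\le r\le(1-\eta)\tilde r+\eta$ and $1-\tilde r\le2(1-r)$. Slepian's inequality and Theorem 2.1 give
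\[
F_T(A)\ge\widetilde F_T(A)\ge\widetilde F_T(L)-4/n-2T^{-1/2},\qquad F_T(L)\le F'_T(L).
\]
Here $F_T'$ refers to $Y'=\sqrt{1-\eta}\,\widetilde Y+\sqrt\eta\,Z$, where $Z$ is an independent standard normal variable. It remains to show that $F_T'(L)-\widetilde F_T(L)\le o(1)$ uniformly.

Let $M$ be the maximum of $\widetilde Y$ over $L$ or over the whole grid, and let $M'$ be the corresponding maximum of $Y'$. The Sudakov--Fernique inequality and Gaussian concentration give $EM\le\sqrt2\,E\sup_{[0,T]}Y=O(a_T)$ and $E|M|=O(a_T)$. Hence
\[
E|M'-M|\le\eta E|M|+\sqrt\eta\le e_T,\qquad\text{where }e_T=o(1/a_T).
\]
For the maximum $M$ of finitely many jointly Gaussian standard variables, \cite[Theorem 3]{CCK} states that $\sup_xP(|M-x|\le\epsilon)\le4\epsilon(EM+1)$. Taking $\epsilon=\sqrt{e_T/a_T}$, we get
\[
\sup_xP(M'\le x<M)\le e_T/\epsilon+O(\epsilon a_T)=O(\sqrt{e_Ta_T})\to0 .
\]
Applying this to both maxima completes the proof. \hfill$\Box$

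\textbf{Proof of Corollary 3.1:} Assume $1-r(t)\sim|t|^\alpha$ and Berman's condition, and let $\delta_Ta_T^{2/\alpha}\to\delta\in(0,\infty)$. Piterbarg's theorem for Pickands grids \cite{P04} gives
\[
P\Big(a_T\big(\max_{t\in\delta_T\Z\cap(0,T)}Y_t-b_T\big)\le x\Big)\to\exp\big(-H_\alpha^\delta H_\alpha^{-1}e^{-x}\big).
\]
The set $A_T^*$ has spacing $\delta_T=T/(|A_T|+1)$, and $\delta_Ta_T^{2/\alpha}\to1/\lambda$ in probability. Conditioning and bounded convergence along subsequences give the limit for $A_T^*$. Theorem 3.1 with $u=\infty$ then gives the inequality for $A_T$. \hfill$\Box$

\textbf{Proof of Theorem 3.2:} Let $X^{(l)}$ be centered Gaussian with covariance $\exp(-|t|^\alpha/l^2)$, and let $v_l=l$. For $\alpha\le1$ this covariance has the form (\ref{CM}), so $\mathbf R(0)$ holds. By Pickands' lemma \cite{P96}, the limit in Definition 1.2 exists and equals $\cH_\alpha(A)$. In particular $\cH(\{0,t\})=2\Phi(\sqrt{t^\alpha/2})$, where $\Phi$ is the standard normal distribution function, so $\mathbf H$ holds. Moreover $\theta(\delta)=\delta H_\alpha^\delta>0$. The assertions now follow from Theorem 2.3. For the last one, note that $\theta(\delta)/\delta$ is strictly decreasing when $\theta$ is positive and strictly concave on $(0,\infty)$. \hfill$\Box$

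\textbf{Proof of Theorem 3.3:} As in Step 3 above, we may replace $\mathbf I$ by a finite product of regular grids. Regard the field as a vector-valued process in $t_1$, with one coordinate for each grid value of $\mathbf t'=(t_2,\dots,t_d)$. Each $Y^i$ then has matrix covariance $\int e^{-s_1|t_1|}\Sigma_{\mathbf s}\,\nu(d\mathbf s)$ with every $\Sigma_{\mathbf s}$ positive semidefinite. Lemma 4.3 applies on $L^2(\nu;\R^N)$, with $\mathsf S$ equal to multiplication by $s_1$ and the $a_j$ equal to the columns of $\Sigma_{\mathbf s}^{1/2}$. Taking a direct sum over the $q$ copies and applying $\Gamma$, we see that $X$ satisfies $\mathbf R(\gamma)$ in the direction $t_1$.

Use the upper level $u$ in every coordinate. Use the lower level $v$ when $\mathbf t'\in A_2\times\dots\times A_d$, and the lower level $u$ otherwise. Theorem 2.1 then replaces $A_1$ by $L_1$ with error at most $4/n_1+2/(\gamma T_1)$. Repeating this in the other directions proves the theorem. \hfill$\Box$

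\end{document}
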